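# A polynomial-time method for multihomogeneous feasibility problems with applications in green communications

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a randomized algorithm for systems of multihomogeneous polynomial equations over the complex numbers. It applies whenever the degrees satisfy the counting condition that guarantees a solution for all coefficients. On *every* such system, given in dense form, it finds a point with residual at most ε in expected time polynomial in the input size and in log(1/ε). In particular, the search class MHS, introduced as evidence that these problems are intractable, is solvable in expected polynomial time. We use the method to initialize feasible methods for energy minimization in MIMO interference networks. For networks that satisfy the single-stream counting condition, with arbitrary cross channels, isotropically distributed direct channels and rate targets above a logarithmic threshold, we obtain with high probability a feasible point whose energy is within a factor 1+δ of that of every single-stream design meeting the targets with margin 1+δ, provided such a design exists.

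**Keywords** Feasible method · Nonconvex feasibility problem · Multihomogeneous Bézout theorem · Randomized algorithm · Green communications

**Mathematics Subject Classification** 90C26 · 65H20 · 68W20 · 90C90

## 1 Introduction

This paper is concerned with the global solution of the nonconvex, nonsmooth problem

$$\underset{x}{\text{minimize}}\ \ U(x)\triangleq\max_{j=1,\dots,m}|f_j(x_1,\dots,x_p)|\qquad\text{s.t.}\quad x_a\in\mathbb C^{n_a+1},\ \ \|x_a\|=1,\ \ a=1,\dots,p,\tag{P}$$

where each polynomial $f_j$ is homogeneous in each block $x_a$.

Our motivation is the feasible method of Facchinei, Lampariello and Scutari [6]. It needs a feasible starting point, and it guarantees stationarity rather than global optimality. In its main application, energy minimization in interference networks, demanding rate targets can be met by cancelling the interference. This task, known as interference alignment, is an instance of (P) with bilinear $f_j$.

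By the multihomogeneous Bézout theorem, a counting condition on the degrees (Assumption H below) forces the optimal value of (P) to be zero. We seek an algorithm that (i) works for all coefficients, (ii) covers all degree patterns satisfying that condition, and (iii) reaches $U\le\varepsilon$ in time polynomial in the input size and in $\log(1/\varepsilon)$.

For interference alignment, existence of solutions is well understood [4, 18], and generic feasibility can be tested efficiently [8]. Solutions are computed by local iterations [7, 15] with no known polynomial bound. For a single block, the solutions of Smale's 17th problem [3, 5, 12] run in polynomial time on average over Gaussian coefficients. The smoothed bound of [5] is polynomial in the reciprocal of the size of the perturbation, rather than in its logarithm. Multihomogeneous continuation [14] follows as many paths as the Bézout number, which is usually exponential. In quantum complexity, (P) is the search for the satisfying product states whose existence was proved in [13], and efficient algorithms are known in special cases [1, 2]. Aldi, Gharibian and Rudolph [2] defined the class MHS of total search problems reducible to (P) with exponentially small ε, and interpreted completeness for MHS as evidence of intractability.

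Our main contributions are:

(a) to our knowledge, the first algorithm with properties (i)–(iii); it is randomized and its output is always correct (Theorem 2);

(b) a polynomial-time method for approximating an exact zero of a randomly perturbed system, with logarithmic dependence on the size of the perturbation (Theorem 1);

(c) expected polynomial-time solvability of all of MHS (Corollary 1);

(d) a feasible starting point for the energy problem of [6], with a global guarantee relative to single-stream designs, under the network and channel assumptions of Sect. 6 (Theorem 3).

Throughout, polynomials are given in dense form. In (a) the error is measured by the residual $U$; closeness to an exact zero of a degenerate system is not claimed.

Several ingredients are known. Products of linear forms as start systems go back to [14], and restoring one equation at a time is the regeneration idea of [10]. Following a randomly chosen zero is central to [3]. For one variable, path lifting through regions free of critical values was analyzed in [16], and high-order predictors are used in [17]. From Jerrum, Sinclair and Vigoda [11] we take both their algorithm for the permanent and a switching inequality for matchings. The new point is that this inequality always provides an equation whose removal leaves a curve with only polynomially many branch points *per zero*. A random zero can then be continued with long steps, even though its conditioning may be exponentially bad.

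Section 2 collects background material. Section 3 describes the method, and Sect. 4 analyzes it. Section 5 discusses special cases, and Sect. 6 treats the application to green communications.

## 2 Background material

### 2.1 Multihomogeneous systems

Let $n_a\ge1$, $n\triangleq\sum_a n_a$, and $X\triangleq\mathbb P^{n_1}\times\dots\times\mathbb P^{n_p}$. We identify the chart $\{x_{a0}=1\text{ for all }a\}$ with $\mathbb C^n$ and write $z$ for its coordinates. Jacobians are taken in this chart.

Let $d_{ja}\geq0$ be the degree of $f_j$ in $x_a$. The input lists the coefficients of all monomials with these degrees, including zero coefficients. Let $N$ be $n$ plus the number of listed coefficients. Each $f_j$ has total degree at most $N$.

**Assumption H** For every $J\subseteq\{1,\dots,m\}$,
$$|J|\le\sum\{n_a:\ d_{ja}>0\text{ for some }j\in J\}.$$

When $m=n$, the *Bézout number* of the system is the coefficient of $\prod_a\alpha_a^{n_a}$ in $\prod_j\sum_a d_{ja}\alpha_a$. It is at most $N^n$.

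By Hall's theorem, Assumption H says that each equation can be assigned to a block on which it depends, with at most $n_a$ equations assigned to block $a$. Filling the unused capacity with identically zero linear equations increases $N$ only polynomially. Hence, in Sects. 3 and 4, we suppose that $m=n$ and that the Bézout number is positive.

### 2.2 Generic intersections and curves

We use Bertini's theorem, the adjunction formula and the Riemann–Hurwitz formula [9, III.10.9, II.8.20, IV.2.4], and the multihomogeneous Bézout theorem [14], in the following forms.

**(A1)** Take $k$ polynomials of prescribed nonzero multidegrees. For coefficients outside a null set, their common zero set in $X$ is empty if $k>n$. Otherwise it is a transverse intersection of dimension $n-k$, possibly empty. For $k=n$, its cardinality is the Bézout number. The same applies within each hyperplane $\{x_{a0}=0\}$, with $n-1$ in place of $n$.

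**(A2)** Let $C\subseteq X$ be a transverse intersection of $n-1$ equations with degrees $d_{ja}$. Its degree $\beta_a$ in block $a$ is the Bézout number of these equations together with one linear form in $x_a$. Let $C'$ be a union of components of $C$, and let $\psi:C'\to\mathbb P^1$ be holomorphic, nonconstant on each component, and of total degree $B$. Then the total ramification of ψ is
$$2B+\deg K_{C'}\le 2B+\sum_a\Big(\sum_j d_{ja}\Big)\beta_a.\tag{1}$$
Indeed, the canonical bundle $K_C$ is the restriction of the line bundle with multidegree $(\sum_jd_{ja}-n_a-1)_a$, and each component of $C$ has nonnegative degree in each block.

By (A1), applied to the blocks involved in a violating set $J$, a generic system has no zero when Assumption H fails. Thus the assumption describes exactly the degree patterns for which a solution always exists.

### 2.3 Permanents

**(A3)** [11] Given a nonnegative integer matrix and $\xi,\gamma\in(0,1)$, a randomized algorithm estimates its permanent within a factor $1+\xi$ with probability at least $1-\gamma$. Its running time is polynomial in the input size, $1/\xi$ and $\log(1/\gamma)$. A zero permanent is recognized exactly by a matching algorithm.

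## 3 Outline of the method

We first treat a random system $F=(F_1,\dots,F_n)$ with positive Bézout number. Later, $F$ will be a tiny perturbation of $f$. Fix an integer $b\ge2$.

**Assumption R** The coefficients of $F$ are independent, have modulus at most 2, and have densities on $\mathbb C$ bounded by $2^b$. Their binary digits are available on request.

For each $j$, draw a product of linear forms with the same multidegree as $F_j$:
$$g_j(x)\triangleq\prod_a\prod_{l=1}^{d_{ja}}\ell_{jal}(x_a).$$
The coefficients of the forms are independent of each other and of $F$, and are uniform on $[0,1]+\mathrm i[0,1]$. Their digits are generated as needed.

A *subsystem* $S$ has as its $j$-th equation either $F_j$, in which case $j$ is called *free*, or one of the factors of $g_j$. There are at most $(N+1)^n$ subsystems. Let $B(S)$ be the Bézout number of $S$.

For free $j$, let $B_{ja}(S)$ be the Bézout number obtained when $F_j$ is replaced by a linear form in $x_a$. The subsystems obtained by replacing $F_j$ with a factor of $g_j$ are the *$j$-children* of $S$. Expanding the defining product gives
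$$B(S)=\sum_a d_{ja}B_{ja}(S).\tag{2}$$

For $\operatorname{Re}t>0$, let $S_t$ be the system $S$ with $F_j$ replaced by
$$h_t\triangleq\frac{F_j+tg_j}{1+t}.$$
We also set $S_0\triangleq S$, and let $S_\infty$ be the system with $g_j$ in place of $F_j$.

Almost surely, (A1) holds for every subfamily of the polynomials $F_j$ and $\ell_{jal}$. We then say that they are *in general position*.

**Proposition 1** *Suppose that the polynomials are in general position, $B(S)>0$, and $j$ is free. Let $C$ be the curve defined by the other $n-1$ equations of $S$. Then $\psi\triangleq-F_j/g_j$ is a holomorphic map from $C$ to $\mathbb P^1$. On the union $C'$ of the components where it is nonconstant, ψ has degree $B(S)$ and is unramified over $0$ and $\infty$. Its fiber over $0$ is the zero set of $S$. Its fiber over $\infty$ is the disjoint union of the zero sets of the $j$-children.*

*Proof* No $n+1$ of the polynomials have a common zero. Hence $F_j$ and $g_j$ do not vanish together on $C$, and different children have disjoint zero sets. The fiber over 0 consists of $B(S)$ transverse zeros, which gives the degree. By (2), the fiber over ∞ also has $B(S)$ distinct points. □

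From now on, ψ is restricted to $C'$. Put $M\triangleq256n^3N$ and consider the disjoint sectors
$$\Sigma_\mu\triangleq\Big\{t:\ \operatorname{Re}t>0,\ \ \frac{\mu-1}{M}<\frac{\operatorname{Im}t}{\operatorname{Re}t}<\frac{\mu}{M}\Big\},\qquad\mu=1,\dots,M.$$
Since ψ is unramified over 0 and ∞, each point of these two fibers lies in the closure of exactly one connected component of $\psi^{-1}(\Sigma_\mu)$. A component of degree $k$ over $\Sigma_\mu$ has exactly $k$ points of each fiber in its closure.

Call a component *good* if it has degree one and lies in the chart $\mathbb C^n$. It is then the image of a holomorphic map $z:\Sigma_\mu\to\mathbb C^n$ with $S_t(z(t))=0$, and it joins a zero $z(\infty)$ of a child to a zero $z(0)$ of $S$. In this case we say that $z(\infty)$ is *good for* $\Sigma_\mu$. For fixed μ, distinct good points lead to distinct zeros of $S$.

Let $\kappa\triangleq1+1/(4n)$. The method is the following recursion, started at $S=F$.

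> **Algorithm 1**
>
> **Data:** a subsystem $S$ with $B(S)>0$.
>
> (S.1) If no index is free, solve the linear system $S$ and return its zero.
>
> (S.2) For all free $j$ and all $a$, compute estimates $\tilde B_{ja}$ of $B_{ja}(S)$. With probability at least $1-1/(8n)$, all of them must be accurate within a factor κ. Choose a free $j$ that minimizes $\sum_a\tilde B_{ja}$.
>
> (S.3) Draw a factor $\ell_{jal}$ of $g_j$ with probability proportional to $\tilde B_{ja}$. Apply Algorithm 1 to the corresponding child, obtaining a zero $y$.
>
> (S.4) Draw μ uniformly from $\{1,\dots,M\}$. Continue $y$ through $\Sigma_\mu$ from $t=\infty$ to $t=0$, and return the endpoint.

There is only one recursive call at each level, so at most $n$ paths are followed. Three points must be settled.

1. The curve selected in (S.2) should have degrees comparable with $B(S)$.
2. The point $y$ should be good with high probability.
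3. A good component should be followed with polynomially many bit operations.

## 4 The method in detail

### 4.1 Choosing the equation

The choice in (S.2) matters. The system $z_1=1$, $z_{k+1}=z_k^2$ ($k<n$) on $(\mathbb P^1)^n$ has Bézout number one. Yet dropping its first equation leaves a curve of degree $2^{n-1}$ in the last block. The next result shows that a suitable equation always exists.

**Proposition 2** *If $B(S)>0$ and $S$ has a free index, then some free $j$ satisfies $\sum_aB_{ja}(S)\le2nB(S)$.*

We need a lemma on permanents. Inequality (3) in its proof is the switching inequality of [11]; we include the argument.

**Lemma 1** *Let $A$ be a square nonnegative integer matrix with permanent $P>0$. Let $P(r,c)$ be the permanent after deletion of row $r$ and column $c$. Then there is a row $r'$ such that $P(r',c')\le2P$ for every column $c'$.*

*Proof* View $A$ as a bipartite multigraph. Then $P$ counts its perfect matchings, and $P(r,c)$ counts the matchings that miss exactly $r$ and $c$.

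Choose $(r,c)$ maximizing $P(r,c)$; this maximum is positive. Choose $r'$ with $A_{r'c}\ge1$ and fix an edge $r'c$. Adding this edge shows that $P(r',c)\le P$. If $r'=r$, the lemma follows from maximality.

Otherwise, we claim that for $c'\ne c$,
$$P(r,c)\,P(r',c')\le2P\cdot P(r,c').\tag{3}$$
Take a matching that misses $r,c$ and one that misses $r',c'$. In their union, the maximal alternating path starting at $c$ ends at either $c'$ or $r$. Exchange the two matchings along this path.

If the path ends at $c'$, the first matching now misses $r,c'$ and the second misses $r',c$. Adding the fixed edge makes the second one perfect. If the path ends at $r$, the first matching is now perfect and the second misses $r,r',c,c'$. After adding the fixed edge, the second misses only $r,c'$.

In each of the two cases the operation is injective: to reverse it, delete the fixed edge and exchange along the path starting at $c$. This proves (3). Since $P(r,c')\le P(r,c)$, we obtain $P(r',c')\le2P$. □

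*Proof of Proposition 2* Let $m_a$ be $n_a$ minus the number of nonfree equations in block $a$. Since $B(S)>0$, we have $m_a\ge0$. Form the square matrix $A$ whose rows are the free indices and which contains $m_a$ copies of the column $(d_{ja})_j$. Comparing coefficients gives
$$B(S)=\frac{P}{\prod_am_a!},\qquad B_{ja}(S)=\frac{\sum_{c\text{ in block }a}P(j,c)}{\prod_{a'}m_{a'}!}.\tag{4}$$
Apply Lemma 1 and sum over the columns, of which there are at most $n$. □

By (4) and (A3), step (S.2) takes polynomial time. When its estimates are accurate, the chosen index satisfies
$$\sum_aB_{ja}(S)\le2n\kappa^2B(S)\le4nB(S).\tag{5}$$

### 4.2 Most starting points are good

We say that a call of Algorithm 1 *succeeds* if, in that call and all nested calls, the estimates are accurate and the point $y$ is good for the sector drawn. In this subsection, good components are followed exactly. The estimates and random draws do not use the coordinates of any zero, so the same event will apply to the finite-precision algorithm.

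**Proposition 3** *Fix polynomials in general position. Then Algorithm 1, started at $F$, succeeds with probability at least $3/4$.*

The proof rests on the following count.

**Lemma 2** *In the setting of Proposition 1, suppose that (5) holds. There are at most $16n^2NB(S)$ pairs $(y,\mu)$ such that $y\in\psi^{-1}(\infty)$ is not good for $\Sigma_\mu$.*

*Proof* Write $B=B(S)$. The degree of $C$ in block $a$ is $B_{ja}(S)$. By (1) and (5), the total ramification of ψ is at most $2B+4n^2NB$. By (A1) and (5), at most $4nB$ points of $C$ lie outside the chart.

Let $Y$ be a component of $\psi^{-1}(\Sigma_\mu)$, with degree $k$ and total ramification $\varrho$. The sector is simply connected, so $Y$ has Euler characteristic $k-\varrho$. This is at most one, because $Y$ is connected and noncompact. Hence $k\le2\varrho$ whenever $k\ge2$. If $k=1$ and $Y$ is not good, then $Y$ contains a point outside the chart.

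The sectors are disjoint. Therefore the degrees of all components that are not good, over all sectors, sum to at most
$$2(2B+4n^2NB)+4nB\le16n^2NB.$$
This sum is the number of pairs in the statement. □

*Proof of Proposition 3* We prove the following by induction on the number $k$ of free indices of $S$:

(a) for each zero of $S$, the probability of succeeding and returning that zero is at most $\kappa^{2k}/B(S)$;

(b) the probability of failure is at most $k/(4n)$.

For $k=0$ we have $B(S)=1$, and both statements hold.

Let $k\geq1$, and condition on any accurate outcome of (S.2). By (2), a child $S'$ is drawn with probability at most $\kappa^2B(S')/B(S)$. Each $y\in\psi^{-1}(\infty)$ belongs to exactly one child. Thus the probability that (S.3) succeeds and returns $y$ is at most
$$\frac{\kappa^2B(S')}{B(S)}\cdot\frac{\kappa^{2k-2}}{B(S')}=\frac{\kappa^{2k}}{B(S)}\le\frac2{B(S)}.\tag{6}$$
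The sector is drawn independently, and for each sector the good points are mapped injectively to zeros of $S$. This proves (a).

By (6) and Lemma 2, the probability that (S.3) succeeds but $y$ is not good is at most $32n^2N/M=1/(8n)$. Adding $1/(8n)$ for inaccurate estimates and $(k-1)/(4n)$ for the nested call proves (b). Taking $k=n$ completes the proof. □

### 4.3 Conditioning

Call a positive number *moderate* if it is at most $2^{(N+b)^c}$ for an absolute constant $c$. Products of polynomially many such numbers, with a common $c$, are moderate. Every moderate bound chosen below can be taken of exactly this form, and is therefore available to the algorithm. The systems $S$, $S_t$ and $S_\infty$ have degrees at most $N$, polynomially many terms and moderately bounded coefficients. In this subsection, all systems are understood to have these properties.

A zero $z$ of a square system $G$ is *Λ-regular* if it lies in the chart and
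$$\|z\|\le\Lambda,\qquad\|DG(z)^{-1}\|\le\Lambda.$$
Let $\operatorname{rad}(G)$ be the supremum of $\|z\|$ over the zeros of $G$. It is $+\infty$ if some zero lies outside the chart, and 0 if there are no zeros.

Exponential bounds on these quantities will suffice. We can therefore afford a union bound over all subsystems.

**Lemma 3** *Let $G_1,\dots,G_n$ be independent random multihomogeneous polynomials. Suppose that, for a moderate $K$,*
$$\Pr(|G_j(x)|\le s)\le Ks^2\tag{7}$$
*for all $j$, all $s>0$, and all $x$ with $\|x_a\|_\infty\ge1$ for every $a$. Then $\mathbb E\operatorname{rad}(G)$ is moderate. Moreover, for each moderate $K'$ there is a moderate Λ such that, with probability at least $1-1/K'$, all zeros of $G$ are Λ-regular.*

*Proof* Let $r>1$ and suppose that $\operatorname{rad}(G)>\sqrt n\,r$. Scale a corresponding zero so that, in each block, a coordinate of largest modulus equals one. Then $|x_{a0}|\le1/r$ for some $a$. Set this coordinate to zero. Round each of the other $n-1$ unnormalized coordinates to a $1/r$-net of the unit disc with at most $9r^2$ points.

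The resulting point belongs to a fixed set of size at most $p\,2^n(9r^2)^{n-1}$. At that point, all $|G_j|$ are at most $L/r$ for a moderate $L$. By independence and (7),
$$\Pr\big(\operatorname{rad}(G)>\sqrt n\,r\big)\le p\,2^n(9r^2)^{n-1}\big(KL^2/r^2\big)^n=K''/r^2,\tag{8}$$
where $K''$ is moderate and independent of $r$. Integrating gives the first assertion.

Now choose a moderate $r$ with $\Pr(\operatorname{rad}(G)>r)\le1/(2K')$. Let $L\ge1$ be a moderate bound for $\|DG\|$ and $\|D^2G\|$ on the ball of radius $r+2$. Suppose that a zero $z$ with $\|z\|\le r$ and a unit vector $v$ satisfy $\|DG(z)v\|\le s\le1$. By Taylor's formula,
$$\|G(z+\alpha v+w)\|\le4Ls^2\qquad\text{for }|\alpha|\le s,\ \ w\perp v,\ \ \|w\|\le s^2.$$
Hence the set $\{y:\|y\|\le r+2,\ \|G(y)\|\le4Ls^2\}$ has volume at least $s^{4n-2}/n!$. By (7) and Fubini's theorem, its expected volume is at most
$$\big(\pi(r+2)^2\big)^n\big(16KL^2s^4\big)^n.$$
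By Markov's inequality, such a zero exists with probability at most a moderate multiple of $s^2$. This is at most $1/(2K')$ for a suitable moderate $1/s$. Take $\Lambda=\max\{r,1/s\}$. □

The second lemma is a standard quantitative implicit function theorem. Coefficients are accessed through their binary digits.

**Lemma 4** *For each moderate Λ there is a moderate $K$ with the following property. Let $z^*$ be a Λ-regular zero of $G$. Let $\tilde G$ have the same monomials as $G$, with coefficients differing by at most $\eta\le1/K$. Then $\tilde G$ has a zero $\tilde z$ such that:*

(i) *$\|\tilde z-z^*\|\le K\eta$;*

(ii) *if $G$ is deformed continuously into $\tilde G$, with coefficients staying within $1/K$ of those of $G$, then every continuous path of zeros starting at $z^*$ ends at $\tilde z$;*

(iii) *given a point within $1/K$ of $z^*$, one can compute $\tilde z$ within $2^{-s}$ in time polynomial in $N$, $b$ and $s$.*

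*Proof* Let $L\ge\max\{1,\Lambda\}$ be a moderate bound for $\|D^2G\|$ on the unit ball about $z^*$, and set $r\triangleq1/(8L^2)$. Choose a moderate $K\ge(4L)^3$ such that, on this ball, $\|\tilde G-G\|$ and $\|D\tilde G-DG\|$ are at most $K\eta/(4L)^3$.

From a point within $1/K$ of $z^*$, compute a rational matrix within $1/(32L)$ of $DG(z^*)$. Its inverse $A$ satisfies $\|A\|\le2L$ and $\|I-A\,DG(z^*)\|\le1/16$. On the closed ball of radius $r$ about $z^*$, the derivative of the map $z\mapsto z-A\tilde G(z)$ has norm at most
$$\tfrac1{16}+2L^2r+2L(4L)^{-3}<\tfrac12.$$
The map moves $z^*$ by at most $K\eta r/4$. It is therefore a contraction of this ball into the concentric ball of radius $3r/4$. Its fixed point $\tilde z$ is the only zero of $\tilde G$ in the larger ball, and $\|\tilde z-z^*\|\le K\eta r/2$. This proves (i).

The same argument applies to each system along the deformation, so a path of zeros cannot reach the boundary of the ball. This proves (ii). For (iii), perform $s+1$ iterations, each with rounding error at most $\min\{r/4,2^{-s-2}\}$. □

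We now fix the parameters in three stages.

*Endpoints.* Each $F_j$ and each $\ell_{jal}$ satisfies (7) with $K=\pi2^b$. Indeed, some monomial has modulus at least one at $x$, and we may condition on all the other coefficients. Thus Lemma 3 applies to every subsystem.

At a zero $y$ of a $j$-child, the Jacobian of $S_\infty$ is that of the child with row $j$ multiplied by the product of the other factors of $g_j$ at $y$. These factors are independent of the child, which has at most $N^n$ zeros. By (7), moderate bounds for the reciprocals of their values at all these zeros hold outside an event of any prescribed inverse-moderate probability. A union bound gives a moderate $\Lambda_0$ such that, with probability at least $1-2^{-b-1}$,

**(E1)** for all $S$ and all free $j$, every zero of $S$ and of $S_\infty$ is $\Lambda_0$-regular; the same holds for subsystems with no free index.

*The grid.* Let $K_0$ be the constant of Lemma 4 for $\Lambda_0$. Choose a moderate τ such that, for $\operatorname{Re}t>0$, the coefficients of $h_t$ are within $1/(2K_0^2)$ of those of $g_j$ when $|t|\ge\tau$, and of those of $F_j$ when $|t|\le1/\tau$. Set
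$$\rho\triangleq\frac1{100M},\qquad t_{\mu\nu}\triangleq\tau\Big(1+\mathrm i\,\frac{\mu-1/2}{M}\Big)(1-\rho)^\nu.$$
Here ν runs from 0 to the first index with $|t_{\mu\nu}|\le1/\tau$. This index is $O(M\log\tau)$, hence polynomial.

The disc $\{t_{\mu\nu}(1+\rho u):|u|\le6\}$ lies in $\Sigma_\mu$. Indeed, on this disc $\operatorname{Im}t/\operatorname{Re}t$ differs from $(\mu-1/2)/M$ by at most $18\rho/(1-9\rho)<1/(2M)$.

*Intermediate points.* On all these discs, $|t|\le2\tau$. Conditioning on $g_j$ shows that $h_t$ satisfies (7) with $K=\pi2^b(1+2\tau)^2$. Moreover, $h_t$ is independent of the other equations of $S$. Apply Lemma 3, Fubini's theorem, Markov's inequality and a union bound. We obtain a moderate $\Lambda_1$ such that, with probability at least $1-2^{-b-1}$,

**(E2)** for all $S$, free $j$, μ and ν, every zero of $S_{t_{\mu\nu}}$ is $\Lambda_1$-regular, and
$$\int_{|u|\le6}\operatorname{rad}\big(S_{t_{\mu\nu}(1+\rho u)}\big)\,d\mathrm{Area}(u)\le\Lambda_1.$$

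Let $\mathcal E$ be the event that the polynomials are in general position and (E1) and (E2) hold. It depends only on $F$ and the linear forms, and $\Pr(\mathcal E)\ge1-2^{-b}$.

### 4.4 Following a good component

Lemma 4 by itself allows only exponentially short steps. Holomorphy lets us extrapolate from these to a step of relative length ρ.

**Proposition 4** *Suppose that $\mathcal E$ holds and $y$ is good for $\Sigma_\mu$. Given a point within $1/K_0$ of $y$, one can compute the endpoint in (S.4) within $\min\{2^{-b},1/K_0\}$ in time polynomial in $N$ and $b$.*

*Proof* Let $z(t)$ parametrize the good component, and write $t_\nu=t_{\mu\nu}$. Let $K_1$ be the constant of Lemma 4 for $\Lambda_1$. Apply Lemma 4 to $S_\infty$ and the deformation along the ray from ∞ to $t_0$. This computes $z(t_0)$ within $1/K_1$.

Suppose that $z(t_\nu)$ is known within $1/K_1$. The function
$$\zeta(u)\triangleq z\big(t_\nu(1+\rho u)\big)$$
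is holomorphic near $\{|u|\le6\}$, and $\zeta(-1)=z(t_{\nu+1})$. By (E2) and the mean value property on unit discs, $\|\zeta(u)\|\le\Lambda_1$ for $|u|=5$.

Put $q\triangleq\lceil\log_2(2K_1\Lambda_1)\rceil$. Choose a rational $\theta\in(0,1/q]$, with $1/\theta$ moderate, such that the coefficients of $h_t$ change by at most $1/K_1$ as $u$ ranges over $[0,q\theta]$. Let Π be the polynomial of degree at most $q$ that interpolates ζ at $0,\theta,\dots,q\theta$. Hermite's remainder formula gives
$$\zeta(-1)-\Pi(-1)=\frac1{2\pi\mathrm i}\oint_{|u|=5}\frac{\zeta(u)}{u+1}\prod_{k=0}^q\frac{-1-k\theta}{u-k\theta}\,du.$$
Each factor in the product has modulus at most $1/2$. Hence
$$\|\zeta(-1)-\Pi(-1)\|\le\Lambda_12^{-q}\le\frac1{2K_1}.$$

At $-1$, each Lagrange basis polynomial has modulus at most $(2/\theta)^q$. To obtain $\Pi(-1)$ within $1/(2K_1)$, it therefore suffices to know each $\zeta(k\theta)$ within
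$$\frac{(\theta/2)^q}{2K_1(q+1)}.$$
This requires polynomially many digits, which Lemma 4 provides in polynomial time. We thus obtain $z(t_{\nu+1})$ within $1/K_1$. The same accuracy is restored at every step, so neither errors nor bit lengths accumulate.

At the last grid point, $|t_\nu|\le1/\tau$. Lemma 4(i) and (ii), applied to $S$, give $\|z(t_\nu)-z(0)\|\le1/(2K_0)$. Refine $z(t_\nu)$ to accuracy $1/(2K_0)$, and then apply Lemma 4(iii) with $G=\tilde G=S$. □

### 4.5 Main complexity results

**Theorem 1** *Let $F$ be a square multihomogeneous system with positive Bézout number that satisfies Assumption R. Algorithm 1 can be implemented with a number of bit operations polynomial in $N$ and $b$. For every realization in $\mathcal E$, an event of probability at least $1-2^{-b}$, it returns a point within $2^{-b}$ of a zero of $F$ with probability at least $3/4$.*

*Proof* Fix a realization in $\mathcal E$. By Proposition 3, the run succeeds with probability at least $3/4$. In a successful run, the linear system in (S.1) is solved to the required accuracy in polynomial time, by (E1). Each of the $n$ levels then takes polynomial time, by (A3) and Proposition 4. The draws in (S.3) and (S.4) have rational probabilities and are made by rejection sampling. Stopping each after polynomially many trials fits within the slack in (6), since $\kappa^{2n}\le\sqrt e<2$. Any run that exceeds the resulting time bound, or meets an undefined operation, is stopped. □

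We can now remove all assumptions on the distribution of the coefficients.

**Theorem 2** *Let $f_1,\dots,f_m$ be multihomogeneous polynomials in dense form that satisfy Assumption H, with arbitrary coefficients in $\mathbb Q[\mathrm i]$ of modulus at most one. Let $\varepsilon\in(0,1)$ be rational. A randomized algorithm returns nonzero vectors $x_a\in\mathbb Q[\mathrm i]^{n_a+1}$ such that*
$$|f_j(x)|\le\varepsilon\prod_a\|x_a\|^{d_{ja}},\qquad j=1,\dots,m.\tag{9}$$
*On every input, its expected number of bit operations is polynomial in $N$, the bit length of the data, and $\log(1/\varepsilon)$. The normalized vectors form an ε-optimal solution of (P).*

*Proof* Make the system square as in Sect. 2.1. Let $s$ be the least integer with $2^{-s}\le\varepsilon/(4N^2)$. Add to each coefficient an independent number, uniform on $2^{-s}([0,1]+\mathrm i[0,1])$, whose digits are generated as needed. The resulting system $F$ satisfies Assumption R with $b=2s$.

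By Theorem 1, with probability at least $1/2$ we obtain a rational point $\hat z$ within $2^{-b}$ of a zero $z$ of $F$. Set $x_a\triangleq(1,\hat z_a)$. At the unit vectors representing $z$, we have $|f_j|\le\sqrt2N2^{-s}$. Normalization is 1-Lipschitz on vectors of norm at least one, so passing from $z$ to $\hat z$ changes each normalized monomial by at most $N2^{-b}$. The residual is therefore at most
$$\sqrt2N2^{-s}+N^22^{-b}\le\varepsilon.$$
After squaring, (9) can be checked exactly in rational arithmetic. Repeat the whole construction until the check passes. The expected number of attempts is at most two. □

## 5 Special cases and limits

1. *One block.* Any $n$ homogeneous polynomials of positive degree in $n+1$ variables satisfy Assumption H. Theorem 2 thus gives a worst-case counterpart, for the residual error, of the average-case results in [3, 5, 12]. No permanents need to be estimated in this case.

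2. *Rank-one matrices.* Any $k+l-2$ linear equations $\operatorname{tr}(A_jY)=0$ on $k\times l$ matrices can be solved within ε by a rank-one matrix $Y$ of unit norm, in expected polynomial time. Here $p=2$ and all equations are bilinear.

3. *Quantum satisfiability.* Consider particles of dimensions $n_a+1$ and rank-one projectors $|\phi_j\rangle\langle\phi_j|$, each acting on a bounded number of particles. A *weighted system of distinct representatives* assigns each projector to a particle on which it acts, with at most $n_a$ projectors assigned to particle $a$. The class MHS consists of the total NP search problems that reduce in polynomial time to finding an ε-approximate solution of a square multihomogeneous system with positive Bézout number. In that definition, block sizes and degrees are bounded, and ε is at least inverse exponential [2, Definitions 2 and 57].

**Corollary 1** *For quantum satisfiability instances with a weighted system of distinct representatives, a product state of energy at most ε can be found in expected time polynomial in the input size and $\log(1/\varepsilon)$. Every problem in MHS has a zero-error randomized algorithm with polynomial expected running time.*

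*Proof* The overlap $f_j$ of $\phi_j$ with a product state is multilinear in the factors of that state, and the energy is $\sum_j|f_j|^2$. The assignment gives Assumption H, so Theorem 2 applies. For MHS, bounded block sizes and degrees make the dense encoding polynomial in size, and $\log(1/\varepsilon)$ is polynomial as well. Rescale the coefficients and ε, and apply Theorem 2. □

The hypotheses cannot simply be dropped. Deciding solvability becomes NP-hard when a single further equation is allowed, and also when the solution is required to be real; see [2, Sect. 1 and Theorem 7].

## 6 Green communications: a feasible start with a global guarantee

### 6.1 Problem formulation

Consider the network of [6, Sect. 6], with $I$ users. User $i$ has $T_i$ transmit antennas and $R_i$ receive antennas, and $H_{ij}\in\mathbb C^{R_i\times T_j}$ is the channel from transmitter $j$ to receiver $i$. For transmit covariances $Q=(Q_i)$, the rates are
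$$r_i(Q)\triangleq\log_2\det\big(\mathrm{Id}+H_{ii}Q_iH_{ii}^H\Omega_i^{-1}\big),\qquad\Omega_i\triangleq\sigma_i^2\,\mathrm{Id}+\sum_{j\ne i}H_{ij}Q_jH_{ij}^H.$$
The sum-energy problem, with positive parameters, is
$$\underset{Q}{\text{minimize}}\ \ E(Q)\triangleq\sum_i\frac{\mu_i\operatorname{tr}Q_i+P_{c,i}}{W_i\,r_i(Q)}\qquad\text{s.t.}\quad r_i(Q)\ge\bar r_i,\ \ Q_i\succeq0,\ \ \operatorname{tr}Q_i\le P_i.\tag{10}$$

**Assumption N**

(N1) Every set $J$ of nonzero cross links satisfies $|J|\le\sum_i(R_i-1)+\sum_j(T_j-1)$. The sums run over the receivers and transmitters that occur in $J$.

(N2) The cross channels, noise powers and power budgets are arbitrary fixed rational data.

(N3) Each direct channel $H_{ii}$ is random, with a law invariant under left and right multiplication by unitary matrices.

Condition N1 is single-stream properness [18]. For a fully connected network with $T$ antennas at every node, it reads $I\le2T-1$. By comparison, receive zero-forcing with fixed generic transmit beams serves only $T$ users. Condition N2 allows correlated, rank-deficient or adversarial interference. Condition N3 includes Rayleigh fading.

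### 6.2 The starting point

The expressions $u_i^HH_{ij}v_j$ are bilinear in $(\bar u_i,v_j)$, and N1 is Assumption H for them. Single-antenna nodes contribute no block. After rescaling the channels, Theorem 2 gives unit vectors such that
$$\sum_{j\ne i}P_j\,|u_i^HH_{ij}v_j|^2\le\sigma_i^2\qquad\text{for all }i.\tag{11}$$
The expected time is polynomial in the network size and the bit length of the data in N2. In particular, it depends only polylogarithmically on the signal-to-noise ratios.

Define
$$\hat r_i(p)\triangleq\log_2\Big(1+\frac{p\,|u_i^HH_{ii}v_i|^2}{2\sigma_i^2}\Big),$$
and let $p_i^0$ solve the scalar quasiconvex problem
$$\underset{0\le p\le P_i}{\text{minimize}}\ \ \frac{\mu_ip+P_{c,i}}{W_i\,\hat r_i(p)}\qquad\text{s.t.}\quad\hat r_i(p)\ge\bar r_i.\tag{12}$$
The starting point is $Q_i^0\triangleq p_i^0v_iv_i^H$.

Let $\mathcal Q_\delta$ be the set of feasible points of (10) such that, for every $i$, $r_i(Q)\ge(1+\delta)\bar r_i$ and $H_{ii}Q_iH_{ii}^H$ has rank one. The rank condition holds for all feasible single-stream designs. It is automatic if the direct channels have rank one.

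**Theorem 3** *Let Assumption N hold, let $\gamma,\delta\in(0,1)$, and suppose that*
$$\bar r_i\ge\frac{\Delta_i}{\delta},\qquad\Delta_i\triangleq\log_2\frac{8I^2T_iR_i}{\gamma^2},\qquad i=1,\dots,I.$$
*With probability at least $1-\gamma$, the following holds. If $\mathcal Q_\delta\neq\emptyset$, then the problems (12) are feasible, $Q^0$ is feasible for (10), and*
$$E(Q^0)\le(1+\delta)\inf_{Q\in\mathcal Q_\delta}E(Q).\tag{13}$$

*Proof* The vectors in (11) are computed without using the direct channels. By N3, the pair $(|u_i^HH_{ii}v_i|,\|H_{ii}\|)$ has the same law as $(|u^HH_{ii}v|,\|H_{ii}\|)$, where $u$ and $v$ are independent uniform unit vectors and $\|\cdot\|$ is the spectral norm.

The squared modulus of a fixed coordinate of a uniform unit vector in $\mathbb C^k$ is below $s/k$ with probability at most $s$. Apply this with $s=\gamma/(2I)$, first to $v$ along a top right singular vector of $H_{ii}$, and then to $u$ along $H_{ii}v$. With probability at least $1-\gamma$,
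$$|u_i^HH_{ii}v_i|^2\ge\frac{\gamma^2\|H_{ii}\|^2}{4I^2T_iR_i}\qquad\text{for all }i.$$

Suppose that this holds. Take $Q\in\mathcal Q_\delta$ and put $p_i=\operatorname{tr}Q_i$. The rank condition and $\Omega_i\succeq\sigma_i^2\,\mathrm{Id}$ give
$$r_i(Q)\le\log_2\big(1+p_i\|H_{ii}\|^2/\sigma_i^2\big)\le\hat r_i(p_i)+\Delta_i.$$
Since $\Delta_i\le\delta\bar r_i\le\delta\,r_i(Q)/(1+\delta)$, we obtain
$$\hat r_i(p_i)\ge r_i(Q)/(1+\delta)\ge\bar r_i.$$
Thus $p_i$ is feasible for (12), and the optimal values of the problems (12) sum to at most $(1+\delta)E(Q)$.

At $Q^0$, inequality (11) gives $u_i^H\Omega_iu_i\le2\sigma_i^2$. With $w=H_{ii}v_i$, the Cauchy–Schwarz inequality yields
$$w^H\Omega_i^{-1}w\ge\frac{|u_i^Hw|^2}{u_i^H\Omega_iu_i}.$$
Hence $r_i(Q^0)\ge\hat r_i(p_i^0)\ge\bar r_i$. This proves feasibility and (13). □

With its Armijo rule, the method of [6] preserves feasibility and never increases the objective [6, Propositions 1(i) and 3(iii)]. When it is started from $Q^0$, all its iterates and limit points therefore satisfy (13).

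The comparison in (13) does not include designs that deliver several streams to one user. Aligning several streams imposes linear independence conditions that are not of the form (P), and our method does not cover that case.
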